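# Keeping the Instruments: Minimax Causal Effect Estimation with Multivariate Gaussian Treatments and High Dimensional Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate selection methods for causal inference keep confounders and outcome predictors and discard instrumental variables. This paper shows that discarding the instruments can cost a polynomial factor in the rate of convergence. The setting has a multivariate treatment with Gaussian noise, an arbitrary bounded outcome, and a fixed set of bounded instruments that shift the treatment additively and are independent of the other covariates. The target is a weighted average of the causal effect function over a bounded set of doses.

The value of the instruments is measured by one integer $k$, the smallest degree of a nonzero polynomial that vanishes at all the shifts they produce. For finite $k$, the instruments alone do not identify the effect. Nevertheless, suppose that the treatment model is linear and $s$-sparse in $p\ge\max(n,s^3)$ nondegenerate sub-Gaussian covariates, that an overlap condition holds, that $s$ is at least the number of treatments, and that $s\log p/n$ is small. Then the minimax rate is $n^{-1/2}+(s\log p/n)^{(k+1)/2}$, against $n^{-1/2}+s\log p/n$ once the instruments are discarded. The optimal estimator uses an exhaustive search. A polynomial time version attains the exponent $k/2$ when $k\ge2$.

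For black-box treatment and outcome regressions with errors $r$ in $L^{2k}$ and $\delta$ in $L^2$, the optimal remainder improves from $r\delta$ to $r^k\delta$. Exact efficiency bounds are also obtained. The instruments must be known, or be found by screening under a minimum signal condition.

**Keywords**: causal effect; covariate selection; instrumental variables; minimax rate; multivariate continuous treatments

## 1 Introduction

Estimating a causal effect from observational data requires a decision about which covariates to use. The decision is usually based on a classification into four types:

1. Instrumental variables, which move the treatment and have no other connection with the outcome;
2. Confounders, which affect both;
3. Outcome predictors, which affect the outcome alone;
4. Spurious variables, which affect neither.

The accepted advice is to keep the second and third types and discard the rest (Brookhart et al., 2006; de Luna et al., 2011). Efficiency theory supports it: adjusting for an instrument raises the asymptotic variance, and observing one does not lower the efficiency bound (Hahn, 2004; Rotnitzky and Smucler, 2020; Guo et al., 2023). For binary treatments, the advice is implemented by Shortreed and Ertefaie (2017) and Tang et al. (2023). For multivariate continuous treatments, Chen and Zhou (2023) implement it under a linear Gaussian treatment model with a nonparametric outcome. They take the confounders and predictors to be few, and name the high dimensional case as a direction for further work.

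In that case bias, rather than variance, becomes the obstacle. With black-box regressions, the doubly robust estimator has a bias of the order of the product of two regression errors (Chernozhukov et al., 2018). This product cannot be improved in general (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). With an $s$-sparse treatment model and an arbitrary outcome, the methods of Wang and Shah (2024) and Liu et al. (2023) reach the root-$n$ rate when $s\ll\sqrt n/\log p$. Barriers of this kind already occur in linear models (Cai and Guo, 2017; Bradic et al., 2019). Smaller remainders are available under restrictions on the outcome. Mackey et al. (2018) and Jin et al. (2025) obtain them for partially linear outcomes with non-Gaussian treatment noise, and show that Gaussian noise prevents this. Chetverikov et al. (2026) obtain them for linear outcomes.

This paper shows that the discarded instruments break both barriers, with Gaussian noise and with no model for the bounded outcome. The treatment model is that of Chen and Zhou (2023), with bounded instruments. The proposed Instrument Cubature Weighting (ICW) method uses the values of the instruments as nodes of a cubature rule for the treatment noise. Matching lower bounds show that the gain is governed by the smallest degree $k$ of a nonzero polynomial vanishing at these nodes. For example, under the conditions of Theorem 1, one binary instrument for one treatment moves the root-$n$ threshold from $s\log p\asymp n^{1/2}$ to $s\log p\asymp n^{2/3}$. A three-valued instrument moves it to $n^{3/4}$. The classical efficiency bound turns out to be the first of a sequence of bounds, and the accuracy of the regressions decides which one applies.

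The gain does not come from switching to an instrumental variable analysis. Control function methods need a full support condition (Imbens and Newey, 2009), or restrictions on the outcome when the instrument is discrete (Torgovitsky, 2015; Newey and Stouli, 2021). In the present model, instruments with finite $k$ do not identify the effect. They help only in combination with adjustment.

Several ingredients come from earlier work.

- Brinch et al. (2017) and Newey and Stouli (2021) relate the number of values of an instrument to the amount of latent heterogeneity it can identify.
- Higher order orthogonalization by projection appears in Waterman and Lindsay (1996) and Bonhomme et al. (2024).
- The link between exponentials and polynomial interpolation at scattered points is that of de Boor and Ron (1990).
- The calibration step below extends an idea of Wang and Shah (2024).
- The lower bounds use the mixture devices of Robins et al. (2009) and Cai and Guo (2017), with a new perturbation.

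Section 2 gives the notation and assumptions, and Section 3 describes the method. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Notation and Assumptions

Let $T\in\mathbb R^q$ be the treatment, with $q$ fixed, and let $Y(t)$ be the potential outcome at dose $t$. The instruments are denoted by $X_I$, and $X\in\mathbb R^p$ collects all other covariates. The data are $n$ independent copies of $(Y,T,X,X_I)$.

**Assumption 1 (Treatment assignment)**:
$$T=g(X)+Z+\varepsilon,\qquad Z=B_I'X_I,\qquad \varepsilon\sim N_q(0,\Sigma).\tag{1}$$
The vector $X_I$ is bounded and has fixed dimension, mean zero and nonsingular covariance. Categorical instruments are coded by centered indicators.

**Assumption 2 (Ignorability and exclusion)**:
$X_I$, $\varepsilon$ and $(X,Y(\cdot))$ are mutually independent.

**Assumption 3 (SUTVA and bounded outcome)**:
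$Y=Y(T)$, where $Y(\cdot)$ is jointly measurable and $|Y(t)|\le1$.

It follows that $E(Y\mid T,X,X_I)=m(T,X)$, where $m(t,x)=E\{Y(t)\mid X=x\}$. Every measurable $m$ with $|m|\le1$ is allowed, and can be realized with $Y=\pm1$. The target is
$$\theta=\int a(t)\,E\{Y(t)\}\,dt,$$
where $a$ is a given bounded function with compact support that is not almost everywhere zero. This covers contrasts between dose ranges. It also covers the coefficients of a linear or spline approximation to the causal effect function on a bounded region.

Write $\nu$ for the law of $Z$. The law of $X_I$ and the matrix $B_I$ are fixed, apart from a scale factor in Theorem 2. They are treated as known in Theorems 1–3 and are estimated in Theorem 4.

Fix $\alpha\in(0,1/4)$. For a class of distributions $\mathcal P$, the minimax error is
$$\mathfrak R(\mathcal P)=\inf\Big\{\epsilon>0:\ \inf_{\hat\theta}\sup_{\mathcal P}\ \mathbb P(|\hat\theta-\theta|>\epsilon)\le\alpha\Big\}.$$
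Let $\mathfrak R^-(\mathcal P)$ be the same quantity for estimators that *discard the instruments*. These are computed from the $(Y_i,T_i,X_i)$ alone, although they may use knowledge of $\nu$.

The $N_q(0,\Sigma)$ density is $\phi_\Sigma$, and $f_\Sigma=\nu*\phi_\Sigma$. Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line. They depend only on $q$, $a$, $\alpha$, $B_I$, the law of $X_I$, and the quantities $K\ge2$ and $j$ introduced below.

## 3 Instrument Cubature Weighting for Multivariate Continuous Treatments

### 3.1 The degree of the instruments

Define
$$k=\min\{\deg P:\ P\text{ is a nonzero polynomial on }\mathbb R^q\text{ vanishing on the support of }\nu\},$$
with $k=\infty$ if there is no such polynomial. Without instruments, $Z=0$ and $k=1$. One has $k\ge2$ exactly when $\operatorname{Var}(Z)$ is nonsingular, that is, when $B_I$ has rank $q$.

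### 3.2 Cubature weights

Let $\hat\Sigma$ estimate $\Sigma$, and fix an integer $1\le j\le k$. Let $v(z)$ be the vector of monomials of degree less than $j$, and put
$$G(u)=\int v(z)v(z)'\phi_{\hat\Sigma}(u-z)\,\nu(dz),\qquad \mu(u)=\int v(z)\phi_{\hat\Sigma}(u-z)\,dz.$$
The matrix $G(u)$ is positive definite because $j\le k$. The weight of order $j$ is
$$w_j(u,z)=\mu(u)'G(u)^{-1}v(z).$$
By construction, every polynomial $P$ of degree less than $j$ satisfies
$$\int P(z)\,w_j(u,z)\,\phi_{\hat\Sigma}(u-z)\,\nu(dz)=\int P(z)\,\phi_{\hat\Sigma}(u-z)\,dz.\tag{2}$$
Among all functions of $z$ with this property, $w_j(u,\cdot)$ minimizes $\int w^2\phi_{\hat\Sigma}(u-z)\nu(dz)$, since it lies in the span of the constraints. The minimum is
$$\Lambda_j(u)=\mu(u)'G(u)^{-1}\mu(u).$$

For $j=1$ the weight is $1/f_{\hat\Sigma}(u)$. This is the inverse generalized propensity score with the instruments discarded.

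### 3.3 Causal effect estimation

Given estimates $\hat g$ and $\hat m$, the ICW estimator is
$$\hat\theta_j=\frac1n\sum_{i=1}^n\Big[a(T_i)\,w_j(T_i-\hat g(X_i),Z_i)\{Y_i-\hat m(T_i,X_i)\}+\int a(t)\hat m(t,X_i)\,dt\Big].\tag{3}$$
Its bias is described by
$$R(u,\Delta,\Sigma)=\int w_j(u,z)\,\phi_\Sigma(u-z-\Delta)\,\nu(dz)-1.$$
Indeed, by (1), the conditional mean of a summand of (3) given $X_i=x$ is
$$\int a(t)m(t,x)\,dt+\int a(t)\,R\big(t-\hat g(x),\,g(x)-\hat g(x),\,\Sigma\big)\,(m-\hat m)(t,x)\,dt.\tag{4}$$
Property (2) makes $R$ vanish to order $j$ in $\Delta$ when $\Sigma=\hat\Sigma$.

When $g(x)=B'x$ and $B$ has at most $s$ nonzero rows, one more order can be gained without modelling the outcome. The idea is to make $m-\hat m$ nearly orthogonal to every remainder that could occur. Put
$$\bar r=C_1\{(s\log p/n)^{1/2}+n^{-1/4}\}$$
for a large constant $C_1$, and let $[\,\cdot\,]$ denote truncation to the interval from $-1/\bar r$ to $1/\bar r$.

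**Algorithm 1 (calibrated ICW).** Split the sample into four nearly equal parts, with averages $\mathbb E_1,\dots,\mathbb E_4$.

1. On part 1, regress each coordinate of $T$ on $X$ by the lasso, with penalty $C(\log p/n)^{1/2}$. Call the result $\hat B$ and set $\hat g(x)=\hat B'x$.
2. Set $\hat\Sigma=\mathbb E_2\{T-\hat g(X)\}\{T-\hat g(X)\}'-\operatorname{Var}(Z)$.
3. Let $\mathcal C$ be the set of pairs $\omega=(\tilde B,\tilde\Sigma)$ such that $\tilde B$ has at most $s$ nonzero rows, $\|\tilde B-\hat B\|_F\le\bar r$, and $\tilde\Sigma$ is symmetric with $\|\tilde\Sigma-\hat\Sigma\|\le\bar r^2$. Take a minimal $1/n$-net $\mathcal N\subset\mathcal C$. For $\omega\in\mathcal C$ define
$$R_\omega(t,x)=R\big(t-\hat g(x),(\tilde B-\hat B)'x,\tilde\Sigma\big),\qquad h_\omega=[R_\omega/\bar r^j],$$
$$\hat b_\omega=\mathbb E_3\Big\{a(T)\,Y\,\big[w_j(T-\hat g(X),Z)\,h_\omega(T,X)\big]\Big\}.$$
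4. Using only the covariates $X_i$ of part 4, choose functions $\hat m(\cdot,X_i)$ with values in $[-1,1]$ that minimize, to within $1/n$,
$$\mathcal D(\hat m)=\max_{\omega\in\mathcal N}\Big|\,\mathbb E_4\int a(t)h_\omega(t,X)\hat m(t,X)\,dt-\hat b_\omega\Big|.$$
5. Output (3), computed on part 4. If any step is undefined, output zero.

The net has exponential size. Omitting Steps 3 and 4 and taking $\hat m=0$ gives a polynomial time version.

### 3.4 Screening for instruments

Suppose that the covariates $\bar X=(X,X_I)$ are unlabelled and that $T=\bar B'\bar X+\varepsilon$. Run Steps 1 and 2 with $\bar X$ in place of $X$ and with $Z=0$, obtaining $\check B$ and $\check\Sigma$. On a third part of the sample compute
$$\hat\tau_l=\mathbb E_3\big\{a(T)\,Y\,\bar X_l/\phi_{\check\Sigma}(T-\check B'\bar X)\big\}.$$
This estimates $\tau_l=E\{\bar X_l\int a(t)m(t,X)dt\}$, which is zero for an instrument. Writing $\check B_l$ for the $l$th row, select
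$$\hat I=\{l:\ |\check B_l|\ge2b_0/3,\ |\hat\tau_l|\le\lambda_n\}$$
for thresholds $b_0$ and $\lambda_n$. Like the procedure of Chen and Zhou (2023), this screens first on the treatment and then on the outcome. Here the instruments it finds are kept.

## 4 Large Sample Properties

Assumptions 1–3 hold throughout. Let $\mathcal S(s,p)$ be the class of distributions that also satisfy the following conditions.

(A1) $EX=0$, $\operatorname{Var}(X)\succeq I/K$, and $E\exp\{(b'X/K)^2\}\le2$ for all unit vectors $b$. Moreover $g(x)=B'x$, where $B$ has at most $s$ nonzero rows.

(A2) The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $E\exp\{(\tfrac12+\tfrac1K)\,g(X)'\Sigma^{-1}g(X)\}\le K$.

Condition (A2) is an overlap condition, slightly stronger than finite variance of the inverse propensity weights. The law of $X$ and the matrix $\Sigma$ are unknown. The outcome may depend on all $p$ covariates in any way.

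**Theorem 1**: Let $p\ge n\ge2$, $q\le s\le p^{1/3}$ and $s\log p\le c_0n$, where $c_0$ is a sufficiently small constant.

(i) Let $j\le k$ be finite. For every distribution in $\mathcal S(s,p)$, with probability at least $1-\alpha$, Algorithm 1 has error at most
$$C\big\{n^{-1/2}+(s\log p/n)^{(j+1)/2}\big\}.$$
For $j\ge2$, the polynomial time version satisfies the same bound with exponent $j/2$.

(ii) If $k<\infty$, then
$$\mathfrak R(\mathcal S(s,p))\asymp \frac1{\sqrt n}+\Big(\frac{s\log p}{n}\Big)^{(k+1)/2}.$$

(iii) Whatever the value of $k$,
$$\mathfrak R^-(\mathcal S(s,p))\asymp \frac1{\sqrt n}+\frac{s\log p}{n}.$$

In this regime, for finite $k$, the root-$n$ rate is attainable if and only if $s\log p\lesssim n^{k/(k+1)}$. For $k=\infty$ it is attainable whenever $s\log p\le n^{1-\eta}$ for some fixed $\eta>0$. Part (iii) shows that the individual values of the instruments are needed. The non-Gaussianity of $Z+\varepsilon$ does not help by itself.

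The next two results allow any learning method. Following Balakrishnan et al. (2023), regard $\hat g$, $\hat m$ and $\hat\Sigma$ as given, for example fitted on an independent sample, and assume:

(A3) $|\hat g|\le K$, $|\hat m|\le1/2$, and the eigenvalues of $\hat\Sigma$ lie in $[1/K,K]$.

Let $\mathcal P(r,\delta)$ consist of the distributions, with any law of $X$, for which $|g|\le K+1$ and
$$\|g(X)-\hat g(X)\|_{L^{2k}}\le r,\qquad \sup_t\|m(t,X)-\hat m(t,X)\|_{L^2}\le\delta,\qquad\|\Sigma-\hat\Sigma\|\le r^2.$$
Taking $\hat m=0$ and $\delta=1$ leaves the outcome unrestricted. To allow weak instruments, Theorem 2 replaces $B_I$ by $\kappa B_I$. The resulting law of $Z$ is $\nu_\kappa$, and it has the same degree $k$.

**Theorem 2**: Assume (A3). Let $0<\kappa\le1$, $n^{-1/2}\le\delta\le1$ and $0<r\le r_0$, where $r_0$ is a sufficiently small constant.

(i) For finite $j\le k$ and every distribution in $\mathcal P(r,\delta)$,
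$$\{E(\hat\theta_j-\theta)^2\}^{1/2}\le C\big(\kappa^{1-j}\|a\|_2\,n^{-1/2}+\|a\|_1\,r^j\delta\big).$$
Here $C$ and $r_0$ depend on $a$ only through a ball containing its support, and only the $L^{2j}$ norm of $g-\hat g$ is used.

(ii) If $k<\infty$, then
$$\mathfrak R(\mathcal P(r,\delta))\asymp\min_{1\le j\le k}\big(\kappa^{1-j}n^{-1/2}+r^j\delta\big).$$
For $\kappa=1$ this is $n^{-1/2}+r^k\delta$.

(iii) Whatever the value of $k$, $\ \mathfrak R^-(\mathcal P(r,\delta))\asymp n^{-1/2}+r\delta$.

Thus instruments whose strength tends to zero can still improve the rate. The proof of (ii) also exhibits two models with the same law of $(Y,T,X_I)$ and different values of $\theta$. Hence, for finite $k$, the instruments alone do not identify the effect.

Part (i) applies to the causal effect function itself. Suppose that $t\mapsto E\{Y(t)\}$ is $\beta$-Hölder and $\kappa=1$. Let $a$ be a compactly supported kernel of sufficient order, centered at a dose $t_0$, with bandwidth $n^{-1/(2\beta+q)}$. Then $E\{Y(t_0)\}$ is estimated with error $O(n^{-\beta/(2\beta+q)}+r^j\delta)$.

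In the root-$n$ regime the optimal constant can be found. Let $\kappa=1$, and fix $\hat g$, $\hat m$, $\hat\Sigma$ and an atomless law $Q$ on $\mathbb R^p$. Write $\bar m(x)=\int a(t)\hat m(t,x)dt$ and
$$V_j=\operatorname{Var}_Q\{\bar m(X)\}+E_Q\int a(t)^2\{1-\hat m(t,X)^2\}\,\Lambda_j(t-\hat g(X))\,dt.$$
Let $\mathcal P_Q(r,\delta)$ be the part of $\mathcal P(r,\delta)$ in which $X$ has a density between $1-\delta$ and $1+\delta$ with respect to $Q$.

**Theorem 3**: Assume (A3), and let $j\le k$ be finite. If $\delta_n\to0$, $\sqrt n\,r_n^j\delta_n\to0$ and $\sqrt n\,r_n^{j-1}\delta_n\to\infty$, then
$$\lim_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P_Q(r_n,\delta_n)}nE(\hat\theta-\theta)^2=V_j,$$
and $\hat\theta_j$ attains the limit. The $V_j$ are nondecreasing in $j$, and $V_1<V_2$ if $k\ge2$.

Since $\Lambda_1=1/f_{\hat\Sigma}$, the constant $V_1$ is the usual efficiency bound for adjustment by $X$ with a binary outcome. Discarding the instruments is therefore optimal in the case $j=1$, where the product $r_n\delta_n$ is negligible.

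The last result removes the need to know $B_I$, $\nu$ and the labels.

**Theorem 4**:

(i) On a further part of the sample, of size proportional to $n$, estimate $B_I$ by least squares of $T$ on $X_I$. Replace $Z$ by $\hat Z=\hat B_I'X_I$ throughout, and replace $\nu$ by the empirical law $\hat\nu$ of $\hat Z$ on that part. For fixed $a$ and large $n$, the error bounds of Theorem 1(i), and of Theorem 2(i) with $\kappa=1$, hold with probability at least $1-\alpha$.

(ii) In the setting of Theorem 1, let $\bar r\to0$ and $\lambda_n/\bar r\to\infty$, and fix $b_0>0$. Suppose that $|\bar B_l|\ge b_0$ for every instrument, and that $|\tau_l|\ge2\lambda_n$ for every other covariate with $|\bar B_l|\ge b_0/3$. Then $\hat I$ equals the set of instruments with probability tending to one.

The signal condition in (ii) concerns only the boundedly many strong causes of treatment. All other confounders may be arbitrarily weak. Some information about exclusion is unavoidable. If $m$ may depend on $X_I$, then $X_I$ is part of $X$, and Theorem 2 applies with $k=1$.

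## 5 Examples

Take $q=1$ and $\Sigma=\hat\Sigma=1$, and let $Z=\pm b$ with equal probabilities. Then $k=2$, and on the support of $Z$,
$$w_2(u,z)=\frac{1+uz/b^2}{\phi_1(u-z)}.$$
The remainder is
$$R=e^{u\Delta-\Delta^2/2}\Big\{\cosh(b\Delta)-\frac ub\sinh(b\Delta)\Big\}-1=\frac{b^2-u^2-1}{2}\,\Delta^2+O(\Delta^3).$$
Adjusting for the instrument uses the weight $1/\phi_1(u-z)$, and discarding it uses $1/f_1(u)$. Both leave a remainder of order $\Delta$.

Table 1 lists further cases. If $\nu$ has $J$ support points, counting dimensions gives $k\le\min\{d:\binom{d+q}{q}>J\}$, with equality for almost every configuration.

**Table 1.** Degree and root-$n$ threshold under the conditions of Theorem 1.

| Support of $Z$ | $k$ | Largest order of $s\log p$ |
|---|---|---|
| Contained in a hyperplane | $1$ | $n^{1/2}$ |
| $J$ points, $q=1$ | $J$ | $n^{J/(J+1)}$ |
| $q$ independent binary instruments, $B_I$ invertible | $2$ | $n^{2/3}$ |
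| $q$ independent three-valued instruments, $B_I$ invertible | $3$ | $n^{3/4}$ |
| Six points on a circle, $q=2$ | $2$ | $n^{2/3}$ |
| Six points on no conic, $q=2$ | $3$ | $n^{3/4}$ |

The last two rows show a feature peculiar to multivariate treatments. The exponent depends on the algebraic position of the shifts as well as on their number.

## 6 Conclusion and Discussion

In a Gaussian treatment model with a bounded outcome and bounded, independent, additive instruments, the best use of the instruments depends on how well confounding can be learned. When the product of the two regression errors is negligible, they can be discarded. Otherwise they can cancel the leading terms of the bias, up to an order given exactly by the degree $k$. A selection procedure that finds instruments should therefore pass them on to the estimator.

Several questions remain. It is not known whether the exponent $(k+1)/2$ can be reached in polynomial time for $k\ge2$. Unknown non-Gaussian noise, and instruments that depend on the confounders in an unknown way, are not covered. Finally, the variance of the weights can grow quickly with $j$, so a data-driven choice of $j$ and a numerical study would be needed in practice.

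## Appendix

### Proof of the bounds for the weights

**Lemma 1**: Let $j\le k$ be finite and $Z\sim\nu_\kappa$, and let the eigenvalues of $\hat\Sigma$ lie in $[1/(2K),2K]$. For every $\gamma>0$ there are $C,\eta_0>0$ with the following property. Put $\mathcal E(u,\Delta)=\exp(\gamma|u|^2+C|\Delta|^2)$. If $0\le\eta\le\eta_0$ and $\|\Sigma-\hat\Sigma\|\le\eta^2$, then

(a) $|R(u,\Delta,\Sigma)|\le C(|\Delta|+\eta)^j\,\mathcal E(u,\Delta)$;

(b) $\int w_j(u,z)^2\phi_\Sigma(u-z-\Delta)\,\nu_\kappa(dz)\le C\kappa^{2-2j}\,\mathcal E(u,\Delta)/\phi_{\hat\Sigma}(u)$;

(c) the gradient of $R$ in $(\Delta,\Sigma)$ has norm at most $C\kappa^{1-j}\mathcal E(u,\Delta)$.

The constants depend on $\nu$ only through the radius of its support and the smallest eigenvalue of $\int vv'd\nu$.

*Proof.* The weight does not depend on the basis of polynomials, so use $v(z/\kappa)$. For bounded $z$,
$$|\log\{\phi_{\hat\Sigma}(u-z)/\phi_{\hat\Sigma}(u)\}|\le C(1+|u|).$$
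Hence $G(u)\succeq ce^{-C|u|}\phi_{\hat\Sigma}(u)I$. Also $|\mu(u)|\le C\kappa^{1-j}(1+|u|)^{j-1}$. Therefore, for $|z|\le C\kappa$,
$$|G(u)^{-1}\mu(u)|+|w_j(u,z)|\le C\kappa^{1-j}e^{C|u|}/\phi_{\hat\Sigma}(u).\tag{5}$$

Let $F(z)=\phi_\Sigma(u-z-\Delta)/\phi_{\hat\Sigma}(u-z)$ and $A=(\hat\Sigma^{-1}-\Sigma^{-1})/2$, so that $\|A\|\le C\eta^2$. Then
$$\log F(z)=\tfrac12\log\frac{\det\hat\Sigma}{\det\Sigma}+(u-z)'A(u-z)+\Delta'\Sigma^{-1}(u-z)-\tfrac12\Delta'\Sigma^{-1}\Delta.$$
For any $\gamma'>0$ and small enough $\eta_0$, Young's inequality gives
$$F(\lambda z)\le C\exp\{\gamma'(|u|^2+|z|^2)+C|\Delta|^2\},\qquad 0\le\lambda\le1.\tag{6}$$

Write $F(\lambda z)=F(0)\exp(\lambda x+\lambda^2y)$, with $x=-z'(2Au+\Sigma^{-1}\Delta)$ and $y=z'Az$. Its $j$th derivative in $\lambda$ is $F(\lambda z)$ times a fixed linear combination of the terms $(x+2\lambda y)^{j-2i}y^i$, $0\le i\le j/2$. Moreover,
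$$|x|+|y|+|y|^{1/2}\le C(|\Delta|+\eta)\,|z|\,(1+|u|+|z|).$$
Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $j-1$. Taylor's theorem and (6) give
$$|F(z)-P(z)|\le C(|\Delta|+\eta)^j|z|^j\exp\{2\gamma'(|u|^2+|z|^2)+C|\Delta|^2\}.$$

Since $\int F(z)\phi_{\hat\Sigma}(u-z)dz=1$, property (2) yields
$$R=\int(F-P)\,w_j\,\phi_{\hat\Sigma}(u-z)\,\nu_\kappa(dz)-\int(F-P)\,\phi_{\hat\Sigma}(u-z)\,dz.$$
In the first integral $|z|^j\le C\kappa^j$, which absorbs the factor $\kappa^{1-j}$ in (5). In the second, use $|z|^2\le2|u|^2+2|z-u|^2$. Taking $\gamma'$ small proves (a).

Part (b) follows from (5), (6) and $\phi_\Sigma(u-z-\Delta)=F(z)\phi_{\hat\Sigma}(u-z)$. So does (c), because the gradient of $\log F$ in $(\Delta,\Sigma)$ is $O(1+|u|^2+|z|^2+|\Delta|^2)$. ∎

### Construction of the perturbations

All lower bounds rest on the next lemma. Fix a smooth probability density $\chi$ with compact support in the open unit ball of $\mathbb R^q$, and set $\chi_r(\Delta)=r^{-q}\chi(\Delta/r)$ for $0<r\le1$. Let $\pi_r$ be a probability density that is at least $cr^{-q}$ on the ball of radius $r$. For a polynomial $P$, define
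$$\psi_P(u,\Delta)=\frac{\phi_\Sigma(u)}{\phi_\Sigma(u-\Delta)}\,\frac{\{P(\Sigma\nabla)\chi_r\}(\Delta)}{\pi_r(\Delta)},\qquad \psi_-(u,\Delta)=\frac{\partial_1\chi_r(\Delta)}{f_\Sigma(u-\Delta)\,\pi_r(\Delta)}.$$
Both are zero outside that ball. Also put
$$\Psi_P(u)=\int P(z)\phi_\Sigma(u-z)\,dz,\qquad\Psi_-=\partial_1(1/f_\Sigma).$$

**Lemma 2**: The following statements hold uniformly for bounded $u$, for $P$ of degree at most $d$ with bounded coefficients, and for $\Sigma$ with eigenvalues in $[1/K,K]$.

(a) $|\psi_P|\le Cr^{-d}$ and $|\psi_-|\le Cr^{-1}$.

(b) With $L_r(z)=\int\exp(-z'\Sigma^{-1}\Delta)\chi_r(\Delta)d\Delta$,
$$\int\psi_P(u,\Delta)\,\phi_\Sigma(u-z-\Delta)\,\pi_r(\Delta)\,d\Delta=P(z)\,\phi_\Sigma(u-z)\,L_r(z),$$
$$\int\psi_-(u,\Delta)\,f_\Sigma(u-\Delta)\,\pi_r(\Delta)\,d\Delta=0.$$

(c) $\int\psi_P\,\pi_r\,d\Delta=\Psi_P(u)+O(r)$ and $\int\psi_-\,\pi_r\,d\Delta=\Psi_-(u)+O(r)$.

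*Proof.* Part (a) follows by scaling. For (b), use the identity
$$\phi_\Sigma(u-z-\Delta)\,\phi_\Sigma(u)/\phi_\Sigma(u-\Delta)=\phi_\Sigma(u-z)\exp(-z'\Sigma^{-1}\Delta).$$
Integration by parts turns $P(\Sigma\nabla)$ into multiplication by $P(z)$. The second identity in (b) is $\int\partial_1\chi_r=0$.

For the first claim in (c), integrate (b) over $z\in\mathbb R^q$ and use $|L_r(z)-1|\le Cr|z|e^{C|z|}$. For the second, integration by parts gives $\int\Psi_-(u-\Delta)\chi_r(\Delta)d\Delta$. ∎

If $P\ne0$, then $\Psi_P$ is a polynomial with the same leading form as $P$. The function $\Psi_-$ is real analytic, and it is not identically zero because $f_\Sigma$ vanishes at infinity. Both are therefore nonzero almost everywhere. By continuity, for either choice of $\Psi$,
$$\inf_{|g_0|\le K}\int|a(t)\Psi(t-g_0)|\,dt\ge c.\tag{7}$$
The bound is uniform over compact sets of nonzero $P$, over $\Sigma$ as above, and over $\kappa\in[0,1]$.

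The two-point method is used in the following form. If two distributions of the sample, or mixtures of such distributions, are within $1/4$ in total variation and have values of $\theta$ that differ by $\epsilon$, then the minimax error is at least $\epsilon/2$.

### Proof of Theorem 1

Taking $c_0$ small makes $n$ and $p$ large and $\bar r$ small.

**Upper bounds.** The following standard result is used (Bickel et al., 2009, with the restricted eigenvalue bound of Rudelson and Zhou, 2013). Suppose that the design satisfies (A1), the coefficient vector is $s$-sparse, the noise is centered, sub-Gaussian and independent of the design, and $s\log p\le cn$. Then the lasso with penalty $C(\log p/n)^{1/2}$ has Euclidean error at most $C(s\log p/n)^{1/2}$, with probability at least $1-C/p-Ce^{-cn}$.

Apply it with noise $Z+\varepsilon$, and write $\Delta_*=(B-\hat B)'X$. Given part 1, $\hat\Sigma$ has mean $\Sigma+E\Delta_*\Delta_*'$ and entries of variance $O(1/n)$. For large $C_1$, it follows that $\omega_*=(B,\Sigma)$ lies in $\mathcal C$ with probability at least $1-\alpha/2$. Condition on parts 1 and 2 and on this event. Since $p\ge n$,
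$$\log|\mathcal N|\le Cs\log p\le Cn\bar r^2.$$

*Step 1: moments.* Let $t$ be in the support of $a$, and put $u=t-\hat g(X)=t-g(X)+\Delta_*$. For small $\gamma$ and $\bar r$,
$$\tfrac12u'\hat\Sigma^{-1}u+3\gamma|u|^2\le\big(\tfrac12+\tfrac1{2K}\big)g(X)'\Sigma^{-1}g(X)+C(1+|\Delta_*|^2).$$
For $\omega\in\mathcal C$, the vector $\Delta_\omega=(\tilde B-\hat B)'X$ has sub-Gaussian norm $O(\bar r)$. By (A2) and Hölder's inequality, once $\bar r$ is small enough,
$$E\big\{(1+|\Delta_\omega|/\bar r)^{2j}\,\mathcal E(u,\Delta_\omega)^2\,\mathcal E(u,\Delta_*)/\phi_{\hat\Sigma}(u)\big\}\le C.$$
Write $w=w_j(T-\hat g(X),Z)$. Lemma 1(a) and (b), with $\eta=\bar r$, give uniformly in $\omega\in\mathcal C$
$$E\int|a|\,(R_\omega/\bar r^j)^2dt\le C,\qquad E\big\{|a(T)|\,w^2\,(1+h_\omega(T,X)^2)\big\}\le C.\tag{8}$$
Let $\omega_0\in\mathcal N$ be nearest to $\omega_*$. Lemma 1(c), applied along the segment between them, and the Cauchy–Schwarz inequality give
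$$E\int|a|\,|R_{\omega_*}-R_{\omega_0}|\,dt\le C/n.\tag{9}$$

With $\hat m=0$, (4) and (8) show that the bias is $O(\bar r^j)$ and the variance is $O(1/n)$. For $j\ge2$ this proves the claim about the polynomial time version.

*Step 2: calibration.* Put $b_\omega=E\int a\,h_\omega m\,dt$. As in (4),
$$E\{a(T)Ywh_\omega\}=b_\omega+E\int a\,h_\omega m\,R_{\omega_*}dt=b_\omega+O(\bar r^j).$$
Because $|x-[x]|\le\bar rx^2$, (8) shows that the truncation in $\hat b_\omega$ adds a bias of $O(\bar r)$.

The summands of $\hat b_\omega$ are bounded by $C/\bar r$ and have bounded variance. The same is true of the variables $\int a\,h_\omega(t,X_i)m(t,X_i)dt$, whose mean is $b_\omega$. By Bernstein's inequality, each of the two averages deviates from its mean by more than $M\bar r$, for $M\ge1$, with probability at most $2\exp(-cMn\bar r^2)$.

A union bound with large $M$ gives $\mathcal D(m)\le C\bar r$ with probability at least $1-\alpha/4$. On that event $\mathcal D(\hat m)\le C\bar r$ too, and so
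$$\Big|\mathbb E_4\int a\,h_{\omega_0}(m-\hat m)\,dt\Big|\le C\bar r.\tag{10}$$

*Step 3: the error.* Condition also on part 3 and on the covariates $X_i$ of part 4. This fixes $\hat m$. By (4), the conditional mean of the output is
$$\mathbb E_4\int a\,m\,dt+\mathbb E_4\int a\,R_{\omega_*}(m-\hat m)\,dt.$$
The first term has mean $\theta$ and variance $O(1/n)$. In the second, write
$$R_{\omega_*}=\bar r^jh_{\omega_0}+(R_{\omega_0}-\bar r^jh_{\omega_0})+(R_{\omega_*}-R_{\omega_0}).$$
The first piece contributes $O(\bar r^{j+1})$ by (10). The expected absolute contributions of the other two are $O(\bar r^{j+1})$ and $O(1/n)$, by (8) and (9). The conditional variance of the output has expectation $O(1/n)$ by (8).

Markov's and Chebyshev's inequalities now bound the error by $C(n^{-1/2}+\bar r^{j+1})$, outside a further event of probability $\alpha/4$. Since $n^{-(j+1)/4}\le n^{-1/2}$, this proves (i). Taking $j=k$ gives the upper bound in (ii). For $j=1$ the algorithm never uses the $Z_i$, which gives the upper bound in (iii).

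**Lower bounds.** In all models below, $X\sim N_p(0,I)$ and $Y=\pm1$. The null model has $B=0$, $\Sigma=I$ and $m=0$, so that $\theta=0$. Comparing it with $m=cn^{-1/2}\operatorname{sign}a(t)$ gives the term $n^{-1/2}$.

For the second term in (ii), set $\rho=c_1(s\log p/n)^{1/2}$, $s_0=\lfloor s/q\rfloor$ and $p_0=\lfloor p/q\rfloor$. From each of $q$ disjoint blocks of $p_0$ coordinates, draw a uniform subset $S_l$ of size $s_0$, independently. Let $U$ be the $p\times q$ matrix with columns $\mathbf 1_{S_l}/\sqrt{s_0}$.

Let $P$ have degree $k$ and vanish on the support of $\nu$. Use Lemma 2 at scale $\rho$, with $\pi_\rho$ the $N_q(0,\rho^2I)$ density, and define
$$B=\rho U,\qquad\Sigma=(1-\rho^2)I,\qquad m(t,x)=c\rho^{k+1}\operatorname{sign}\{a(t)\Psi_P(t)\}\,\psi_P(t,\rho U'x).$$
For small $c$ we have $|m|\le\rho$, and the model belongs to $\mathcal S(s,p)$. Its value of $\theta$ does not depend on $U$. By Lemma 2(c) and (7), this value is at least $c\rho^{k+1}$.

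The likelihood ratio of one observation with respect to the null is
$$\ell_U=\frac{\phi_\Sigma(T-Z-\rho U'X)}{\phi_I(T-Z)}\{1+Ym(T,X)\}.$$
Under the null, $X$ is independent of $(Y,T,X_I)$. Since $\phi_\Sigma*\pi_\rho=\phi_I$ and $P(Z)=0$, Lemma 2(b) gives
$$E_0(\ell_U\mid Y,T,X_I)=1.\tag{11}$$
A Gaussian integral gives $E_0\ell_U^2\le(1-\rho^2)^{-q}(1+\rho^2)\le1+C\rho^2$.

Let $\tilde U$ be an independent copy of $U$. Given both, $U'X$ and $\tilde U'X$ are standard normal vectors whose cross-covariance is diagonal, with entries $o_l=|S_l\cap\tilde S_l|/s_0$. Expansion in Hermite polynomials shows that
$$\operatorname{Cov}\{H(U'X),H(\tilde U'X)\}\le(\max_lo_l)\operatorname{Var}H(U'X)$$
for every square integrable $H$. Applying this given $(Y,T,X_I)$ and using (11),
$$E_0(\ell_U\ell_{\tilde U})\le1+C\rho^2\sum_lo_l.$$

Choose $c_1$ so that $\lambda=Cn\rho^2/s_0\le\frac16\log p$. The hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963). Hence the likelihood ratio of the mixture, for the whole sample, has second moment at most
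$$\prod_{l=1}^qE\exp(\lambda|S_l\cap\tilde S_l|)\le\exp(qs_0^2e^\lambda/p_0)\le\exp(Cp^{-1/6}).$$
For large $p$ the total variation distance is below $1/4$. This proves (ii).

For (iii), keep $B$ and $\Sigma$ and take
$$m(t,x)=c\rho^2\operatorname{sign}\{a(t)\Psi_-(t)\}\,\psi_-(t,\rho U'x).$$
Then $|m|\le\rho$ and $\theta\ge c\rho^2$. The likelihood ratio of $(Y,T,X)$ is
$$\frac{f_\Sigma(T-\rho U'X)}{f_I(T)}\{1+Ym(T,X)\}.$$
Its conditional mean given $(Y,T)$ is one, by Lemma 2(b). Its first factor is the conditional mean, given $(T,X)$, of the first factor of $\ell_U$. Its second moment is therefore again at most $1+C\rho^2$, and the rest of the argument is unchanged. ∎

### Proof of Theorem 2

**Upper bounds.** Here $\Delta=g-\hat g$ is bounded, and so is $u=t-\hat g$ on the support of $a$. By (4), Lemma 1(a) and the Cauchy–Schwarz inequality, the bias is at most
$$C\int|a(t)|\,E\big\{(|\Delta|+r)^j\,|m-\hat m|(t,X)\big\}dt\le C\|a\|_1r^j\delta.$$
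By Lemma 1(b), the variance is at most $C\kappa^{2-2j}\|a\|_2^2/n$. This proves (i) and the upper bound in (ii). The case $j=1$ gives the upper bound in (iii).

**Lower bounds.** Let $\pi_r$ be uniform on the ball of radius $r$, let $\Sigma=\hat\Sigma$, and fix an atomless law $Q$. A *latent model* is defined as follows.

- The covariates $X$ have a density between $1-\delta$ and $1+\delta$ with respect to $Q$.
- An unobserved $D\sim\pi_r$ is independent of $(X,X_I,\varepsilon)$, and $T=\hat g(X)+D+Z+\varepsilon$.
- The outcome is $\pm1$ with mean $m^\circ(T,X,D)$, where $|m^\circ-\hat m|\le\delta/4$.

Its target is $\theta^\circ=E\int a(t)m^\circ(t,X,D)dt$.

**Lemma 3**: For every latent model, every bounded estimator and every $\epsilon>0$,
$$\mathbb P^\circ(|\hat\theta-\theta^\circ|>2\epsilon)\le\sup_{\mathcal P_Q(r,\delta)}\mathbb P(|\hat\theta-\theta|>\epsilon),\qquad E^\circ(\hat\theta-\theta^\circ)^2\le\sup_{\mathcal P_Q(r,\delta)}E(\hat\theta-\theta)^2.$$

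*Proof.* Partition $\mathbb R^p$ into $N$ cells of $Q$-mass $1/N$. Attach an independent draw from $\pi_r$ to each cell, and let $D(x)$ be the draw for the cell containing $x$. For every realization,
$$g(x)=\hat g(x)+D(x),\qquad m(t,x)=m^\circ(t,x,D(x))$$
define a member of $\mathcal P_Q(r,\delta)$. Its target has mean $\theta^\circ$ and variance $O(1/N)$.

With probability at least $1-n^2/N$, the $X_i$ lie in different cells. Given such $X_i$, the remaining data have the same law under this mixture as under the latent model. Let $N\to\infty$. ∎

Since $|\theta|\le\|a\|_1$, it suffices to consider bounded estimators. Take $X\sim Q$, write $u=t-\hat g(x)$, and compare the latent models
$$m^\circ_\pm(t,x,\Delta)=\hat m(t,x)\pm\vartheta\operatorname{sign}\{a(t)\Psi_P(u)\}\,\psi_P(u,\Delta).$$
If $P$ has degree $d$, they are admissible for $\vartheta\le cr^d\delta$. By Lemma 2(c) and (7), their targets differ by at least $c\vartheta$ when $r\le r_0$. They give $(X,X_I,T)$ the same law. By Lemma 2(b), the conditional means of $Y$ given these variables differ by at most $C\vartheta|P(Z)|$.

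For $0\le d<k$, choose $P(z)=z_1^d$. The Kullback–Leibler divergence between the samples is at most $Cn\vartheta^2\kappa^{2d}$. This gives the lower bound $c\min(A_d,A'_d)$, where
$$A_d=r^d\delta,\qquad A'_d=\kappa^{-d}n^{-1/2}.$$

For $d=k$, choose $P(z)=\kappa^kP_1(z/\kappa)$, where $P_1$ has degree $k$ and vanishes on the support of $\nu_1$. These polynomials have bounded coefficients and a common leading form, so (7) applies uniformly in $\kappa$. Now $P(Z)=0$, and the two observed laws coincide. This gives the same lower bound with $A'_k=\infty$.

Let $j\ge1$ be the first index with $A_j\le A'_j$. Since $A_0\ge A'_0$, we have $A_{j-1}\ge A'_{j-1}$. The bounds for $d=j$ and $d=j-1$ give
$$\mathfrak R\ge c(A_j+A'_{j-1}),$$
which proves (ii).

For (iii), use $\psi_-$ and $\Psi_-$ with $\vartheta=cr\delta$. By Lemma 2(b), the two models give $(Y,T,X)$ the same law, so $\mathfrak R^-\ge cr\delta$. The case $d=0$ above supplies the term $n^{-1/2}$. ∎

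### Proof of Theorem 3

The conditions imply $r_n\to0$ and $\sqrt n\,\delta_n\to\infty$. Write $\sigma^2=1-\hat m^2$.

**Upper bound.** The bias of $\hat\theta_j$ is $O(r_n^j\delta_n)=o(n^{-1/2})$. A summand of (3) is $W+\bar m(X)$, where $W=a\,w_j\,(Y-\hat m)$ is bounded. Since $|Y|\le1$ and $|\hat m|\le1/2$,
$$E(W^2\mid T,X,Z)\le a^2w_j^2(\sigma^2+|m-\hat m|).$$
Also $\operatorname{Cov}\{W,\bar m(X)\}=O(\delta_n)$, and $\phi_\Sigma(u-z-\Delta)=\phi_{\hat\Sigma}(u-z)+O(|\Delta|+r_n^2)$. Thus the variance of a summand is at most $V_j+o(1)$, uniformly over the class.

**Lower bound.** Let $h=\bar m-E_Q\bar m$. For each $(t,x)$, with $u=t-\hat g(x)$, define
$$P_{t,x}(z)=a(t)\,\sigma^2(t,x)\,w_j(u,z).$$
This polynomial has degree less than $j$ and bounded coefficients. Fix $H>0$. For $|\vartheta|\le H/\sqrt n$, consider the latent model with covariate law $(1+\vartheta h)\,dQ$ and
$$m^\circ_\vartheta(t,x,\Delta)=\hat m(t,x)+\vartheta\,\psi_{P_{t,x}}(u,\Delta).$$
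It is admissible for large $n$, because $n^{-1/2}r_n^{1-j}=o(\delta_n)$.

By Lemma 2(b), the conditional mean of $Y$ given $(T,X,X_I)$ is
$$\hat m+\vartheta P_{T,X}(Z)\{1+O(r_n)\},$$
where the last factor does not depend on $\vartheta$. The conditional law of $(T,X_I)$ given $X$ does not depend on $\vartheta$ either. The Fisher information of one observation is therefore
$$\mathcal I(\vartheta)=E_Qh^2+E_Q\int a^2\sigma^2\Lambda_j(u)\,dt+o(1)=V_j+o(1).$$
Since $\Psi_{P_{t,x}}(u)=a\sigma^2\Lambda_j(u)$, Lemma 2(c) also gives $d\theta^\circ_\vartheta/d\vartheta=V_j+o(1)$. Both expansions are uniform in $\vartheta$.

Use the squared cosine prior on $[-H/\sqrt n,H/\sqrt n]$, whose Fisher information is $\pi^2n/H^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by
$$\frac{\{E(d\theta^\circ_\vartheta/d\vartheta)\}^2}{nE\,\mathcal I(\vartheta)+\pi^2n/H^2}=\frac1n\Big\{\frac{V_j^2}{V_j+\pi^2/H^2}+o(1)\Big\}.$$
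Apply Lemma 3, then let $n\to\infty$ and $H\to\infty$.

**Monotonicity.** The constraints (2) are nested, so $\Lambda_j$ is nondecreasing in $j$. By uniqueness of the minimizer, $\Lambda_1(u)=\Lambda_2(u)$ only if $w_1$ satisfies (2) for linear $P$. This is equivalent to $\nabla f_{\hat\Sigma}(u)=0$, which holds only on a null set. Hence $V_1<V_2$. ∎

### Proof of Theorem 4

**Part (i).** For large $n$, with probability as close to one as desired,
$$\|\hat B_I-B_I\|\le Cn^{-1/2},\qquad\int vv'd\hat\nu\succeq cI,$$
and the covariance of $\hat\nu$ is within $Cn^{-1/2}$ of $\operatorname{Var}(Z)$. On this event Lemma 1 holds for the weights and remainders computed from $\hat\nu$. Bound (5) holds for all bounded $z$. So the second moment bound of Lemma 1(b) also holds for a new observation.

The only change in the earlier proofs is that the true remainder in (4) acquires the extra term
$$R^\dagger=\mu(u)'\hat G(u)^{-1}\Big(E\{v(\hat Z)\phi_\Sigma(y-Z)\}-\int v(z)\phi_\Sigma(y-z)\,\hat\nu(dz)\Big).$$
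Here $y=t-g(x)$, $\hat G$ is computed from $\hat\nu$, and the expectation is over a new copy of $X_I$.

Replacing $\hat B_I$ by $B_I$ inside the parentheses changes their value by at most $Cn^{-1/2}\phi_\Sigma(y)e^{C|y|}$. What remains is a centered sample mean, independent of $\hat g$, whose $L^2$ norm obeys the same bound. By (5) and (6),
$$|R^\dagger|\le\xi(y)\,\mathcal E(u,\Delta),\qquad\sup_yE\xi(y)^2\le C/n,$$
for a random function $\xi$ that depends only on the extra part of the sample. Consequently
$$E_X\int|a|\,(R^\dagger)^2\,dt=O_p(1/n),$$
using Step 1 of the proof of Theorem 1 in the sparse case.

By the Cauchy–Schwarz inequality, the extra bias is $O_p(n^{-1/2})$. This holds for the final estimator and, by (8), for all the $\hat b_\omega$ simultaneously. The earlier error bounds absorb this term.

**Part (ii).** Since $Z$ is bounded, the model with covariates $\bar X$ and no instruments satisfies (A1) and (A2), with a larger $K$ and sparsity $O(s)$. Hence
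$$\|\check B-\bar B\|_F=O_p(\bar r),\qquad\|\check\Sigma-\Sigma\|=O_p(\bar r^2).$$
With probability tending to one, the first screen retains every instrument and retains only indices with $|\bar B_l|\ge b_0/3$. There are boundedly many such indices, because (A1) and (A2) bound $\|\bar B\|_F$.

For each of them, apply Lemma 1 with $Z=0$ and $j=1$. The Hölder argument leading to (8), with the extra factor $\bar X_l^2$, shows that $\hat\tau_l$ has conditional bias $O_p(\bar r)$ and conditional variance $O_p(1/n)$. Thus $\hat\tau_l-\tau_l=o_p(\lambda_n)$.

Since $\tau_l=0$ for the instruments and $|\tau_l|\ge2\lambda_n$ for the other retained covariates, the second screen separates them with probability tending to one. ∎
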